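# Lower Bounds for Rewrite-and-Chase Query Answering over Existential Rules with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-driven techniques answer a query over existential rules with equality by rewriting the rules and then running the chase. We prove three unconditional lower bounds on what such rewritings can achieve. First, we give a homomorphism-closed query that is decidable in linear time, but for which no rule set has a breadth-first chase of polynomial size. Hence, rule sets all of whose standard, Datalog-first, or core chase sequences are polynomial do not capture the homomorphism-closed queries in PTime. Second, we prove a dichotomy for logic programs with function symbols and equality: the complement of a finite-template constraint satisfaction problem is either expressible in Datalog or requires models of size $2^{\Omega(n)}$, which is optimal. Third, any rule set that separates cliques from colourable graphs requires universal models of size $2^{\Omega(\sqrt n)}$, however these are computed. This applies in particular to a homomorphism-closed query in P/poly.

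## 1 Introduction

Queries over *tuple-* and *equality-generating dependencies* (TGDs and EGDs) are commonly answered by computing a universal model with the *chase*. That model can be far larger than the query requires. Benedikt, Motik, and Tsamoura (2018) therefore rewrite the rules into a logic program with function symbols and equality that has the same answers, and they chase the program instead. Tsamoura and Motik (2024) extend this *goal-driven* approach to second-order dependencies. The savings can be large, which raises a basic question: if a query is easy to answer, does some rewriting always have a small chase?

For the Skolem chase without equality, the answer is known. Termination on all instances bounds the depth of terms, so only Datalog queries can be expressed (Marnette 2009; Zhang, Zhang, and You 2015). This argument fails once terms can be merged or reused. Rules with a terminating standard chase express *all* decidable homomorphism-closed queries (Bourgaux et al. 2021). Even a Datalog-first chase of polynomial length can answer queries outside Datalog (Krötzsch, Marx, and Rudolph 2019). Thus, inexpressibility in Datalog does not exclude an efficient rewriting.

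In this paper we answer the question negatively. Our rewritings may use any auxiliary predicates, invent values, and equate terms. We make no complexity-theoretic assumptions.

* For a simple linear-time query on graphs, no rule set admits *breadth-first* chase runs of polynomial size (Theorem 2). This covers the core chase, and the standard and Datalog-first chases when they must be polynomial for all orders of rule application. It follows from a structure theorem for all rule sets with such runs (Theorem 1).
* For *logic programs* with function symbols and equality, the complement of a finite-template constraint satisfaction problem (CSP) is either in Datalog or needs a final model of size $2^{\Omega(n)}$ (Theorem 3). Unsolvability of linear equations modulo a prime is a PTime query of the second kind.
* For *arbitrary* rule sets, separating $k$-cliques from $(k-1)$-colourable graphs, with $k$ given in the data, needs universal models of size $2^{\Omega(\sqrt n)}$ (Theorem 4 and Corollary 1). This holds for every chase variant and strategy.

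The closest techniques come from choiceless polynomial time, where objects with small orbits are analysed through their *supports* (Blass, Gurevich, and Shelah 1999; Dawar, Richerby, and Rossman 2008). That logic was recently separated from PTime using linear equations over $\mathbb F_3$ (OpenAI 2026). Our results are of a different kind. The query of Theorem 2 is definable in fixpoint logic, and thus choicelessly. Theorems 3 and 4 bound the final model rather than the computation that finds it.

Proofs are collected in the appendix.

## 2 Preliminaries

An *instance* $B$ is a finite relational structure, and $|B|$ is its number of elements. We write $[n]=\{1,\dots,n\}$. A *rule set* $\Sigma$ is a finite set of TGDs $\lambda(\vec x)\to\exists\vec y.\,\rho(\vec x,\vec y)$ and EGDs $\lambda(\vec x)\to x_i\approx x_j$, where $\lambda$ and $\rho$ are conjunctions of relational atoms and $\lambda$ may be empty. Rules are constant-free. This is no restriction, since a TGD and an EGD can make a unary predicate a singleton. The *width* of $\Sigma$ is the least $r\ge3$ such that each rule has at most $r$ variables and each predicate has arity below $r$.

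A *model* of $\Sigma\cup B$ is a structure $M\models\Sigma$ with a homomorphism $\eta:B\to M$. Thus, we do not assume unique names. Homomorphisms between models must commute with $\eta$. A model is *universal* if it has a homomorphism to every model. We write $u_\Sigma(B)$ for the least size of a universal model, which may be infinite.

Queries are defined by a nullary predicate $Q$. Rule set $\Sigma$ *accepts* $B$ if $Q$ holds in all models of $\Sigma\cup B$, or equivalently in a universal one. It *expresses* the class of instances over the input schema that it accepts. Every such class is closed under homomorphisms.

A *chase step* takes a match of a rule body, and it either adds the head with fresh elements for $\vec y$ or merges two elements. The *standard chase* applies steps only to matches whose head is not yet satisfied. Its *Datalog-first* variant prefers rules without existential variables. The *core chase* processes all unsatisfied matches in parallel, takes the core, and repeats (Deutsch, Nash, and Remmel 2008).

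## 3 Motivation and Overview

For a finite nonempty structure $\mathbf A$, let $\mathrm{coCSP}(\mathbf A)$ be the class of instances with no homomorphism to $\mathbf A$. Equality allows a terminating program to express each such query.

**Example 1.** Let $\Sigma_{\mathbf A}$ contain the following rules, for all $a\in\mathbf A$, all input predicates $R$, and all tuples $\vec a\notin R^{\mathbf A}$.

$$
\begin{aligned}
&\to\exists z.\,\mathit{Empty}(z)\wedge \mathit{Set}(z)\\
R(\dots,x,\dots)\wedge \mathit{Set}(z)&\to\exists z'.\,\mathit{Add}_a(x,z,z')\wedge \mathit{Set}(z')\\
R(\vec x)\wedge \mathit{Set}(z)\wedge\textstyle\bigwedge_i \mathit{Add}_{a_i}(x_i,z,z)&\to \mathit{Bad}(z)\\
\textstyle\bigwedge_{a\in\mathbf A}\big(\mathit{Add}_a(x,z,z_a)\wedge \mathit{Bad}(z_a)\big)&\to \mathit{Bad}(z)\\
\mathit{Empty}(z)\wedge \mathit{Bad}(z)&\to Q
\end{aligned}
$$

We add EGDs saying that $\mathit{Empty}$ is a singleton and that the relations $\mathit{Add}_a(x,\cdot,\cdot)$ are commuting, idempotent functions. The invented elements then represent sets of pairs $(x,a)$, so $u_{\Sigma_{\mathbf A}}(B)\le |B|+2^{|\mathbf A||B|}$.

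If $B$ has no homomorphism to $\mathbf A$, then every total assignment is $\mathit{Bad}$, and the fourth rule propagates this to the empty set. Otherwise, we obtain a model without $Q$ by letting $\mathit{Bad}$ hold for the sets contained in no homomorphism. Hence, $\Sigma_{\mathbf A}$ expresses $\mathrm{coCSP}(\mathbf A)$.

A goal-driven rewriting would try to create only the sets that are needed. To show that this can fail, we must reason about invented elements without knowing what they represent.

All our arguments follow one plan. The size bound holds on *all* instances, including those with many interchangeable parts, so an invented element can depend on only a small portion of the input. Rules of bounded width then see only small portions at a time, and they can be made to confuse a positive instance with a negative one. The three settings require different notions of dependence, which we develop next.

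## 4 Breadth-First Chase

The following notion abstracts from the details of particular chase variants.

**Definition 1.** A *breadth-first run* of $\Sigma$ on $B$ is an infinite sequence $I_0=B,I_1,\dots$. Each $I_{i+1}$ is obtained from $I_i$ by finitely many chase steps, optionally followed by a retraction that fixes the images of the elements of $B$. We require that, up to the merges performed,

1. rules with existential variables are applied only to matches present in $I_i$, and
2. every match present in $I_i$ is satisfied after the steps.

Rule set $\Sigma$ has *polynomial runs of degree* $c$, for an integer $c\geq1$, if each instance $B$ over the input schema has such a run with $\sup_i|I_i|=O(|B|^c)$.

The core chase is a breadth-first run. So are the standard and the Datalog-first chase when pending matches are processed in rounds. In particular, if all standard, or all Datalog-first, chase sequences of $\Sigma$ have polynomial length, then $\Sigma$ has polynomial runs. Definition 1 does not charge for finding matches or retractions.

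Every instance accepted by a Datalog program can be unravelled into an accepted instance of bounded treewidth (Feder and Vardi 1998). We prove a counterpart for polynomial runs. Its sparsity condition resembles the local colourings of Erdős et al. (1986).

**Definition 2.** Let the elements of an instance $T$ be partitioned into *blocks*. A *$q$-unravelling* of $T$ is an instance whose elements form a finite sequence of disjoint copies of blocks, such that

* **(U1)** each fact arises from a fact of $T$ by choosing one copy of each block that the fact mentions, and
* **(U2)** for each copy, the later copies sharing a fact with it are copies of at most $q$ distinct blocks.

**Theorem 1.** *Let $\Sigma$ have width $r$ and polynomial runs of degree $c$. For each instance $T$ accepted by $\Sigma$ and each partition of $T$ into blocks, $\Sigma$ accepts some $rc$-unravelling of $T$.*

Intuitively, we replay a derivation of $Q$ from $T$. Whenever a new term is created, we make many copies of the blocks it mentions. The run on the enlarged instance has too few elements to give each combination of copies its own witness. This lets us exchange the term for one that mentions at most $c$ of the original blocks.

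Now consider binary predicates $L$ and $R$. Call a set of elements *closed* if it is nonempty and each member has both an $L$-successor and an $R$-successor in the set. Let $\mathrm{Sim}$ be the class of instances with a closed set. In other words, the instance simulates a single vertex carrying an $L$-loop and an $R$-loop.

This query is closed under homomorphisms. It is decided in linear time by repeatedly deleting elements that lack one of the two successors. Bodirsky and Kára (2010) showed that a ternary variant is not expressible in Datalog.

**Theorem 2.** *No rule set with polynomial runs expresses $\mathrm{Sim}$.*

Some rule set with a terminating standard chase expresses $\mathrm{Sim}$ (Bourgaux et al. 2021). By Theorem 2, no answer-preserving rewriting of it has polynomial runs.

## 5 Logic Programs with $\approx$

The techniques of Benedikt, Motik, and Tsamoura produce logic programs, as do systems that combine Datalog with equality saturation (Zhang et al. 2023). We represent each function symbol by its graph.

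**Definition 3.** A rule set is *functional* if each existential variable $y$ occurs in a head atom $F(\vec x,y)$ such that $\vec x$ are body variables and the set contains the EGD $F(\vec x,y)\wedge F(\vec x,y')\to y\approx y'$, with distinct variables in all argument positions.

Logic programs whose function symbols respect equality translate directly into functional rule sets. Example 1 is also functional. The next property is standard (cf. Bidlingmaier 2023).

**Proposition 1.** *If $\Sigma$ is functional, then $\Sigma\cup B$ has an* initial *model, that is, a model with exactly one homomorphism to each model. Its size is $u_\Sigma(B)$.*

The chase of Benedikt, Motik, and Tsamoura does not merge $f(a)$ with $f(b)$ after merging $a$ with $b$. This cannot make its result smaller. On termination, its representatives form a model, evaluating terms maps this model homomorphically to the initial one, and that map is onto by initiality.

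**Theorem 3.** *For each finite nonempty structure $\mathbf A$, exactly one of the following holds.*

1. *A Datalog program expresses $\mathrm{coCSP}(\mathbf A)$.*
2. *There is $\varepsilon>0$ such that, for each functional rule set $\Sigma$ of width $r$ expressing $\mathrm{coCSP}(\mathbf A)$ and for infinitely many $n$, some instance $B$ with at most $n$ elements and at most $n$ facts satisfies $u_\Sigma(B)\ge2^{\varepsilon n/r}$.*

For fixed $\Sigma$, the bound $2^{\Omega(n)}$ is optimal by Example 1. Thus, function symbols and equality make each of these queries expressible with finite models, but they give subexponential models only where Datalog already suffices. The dichotomy also covers Boolean atomic queries mediated by $\mathcal{ALC}$ ontologies, since these are of the form $\mathrm{coCSP}(\mathbf A)$ (Bienvenu et al. 2014).

The main new step uses homomorphisms that are not automorphisms. If $j$ disjoint local symmetries of an instance each move an invented element, then that element has $2^j$ distinct images over an instance only a constant factor larger. We combine this with a twisting argument in the style of Cai, Fürer, and Immerman (1992) and Dawar, Richerby, and Rossman (2008). We place the equations on high-dimensional expanders, which Dinur et al. (2021) also used to construct hard linear systems.

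## 6 Arbitrary Universal Models

Our last bound restricts neither the rules nor the way in which the model is found. Let $K_m$ be the instance on $m$ elements where a binary predicate $E$ holds for all pairs of distinct elements. Let $\uplus$ denote disjoint union.

**Theorem 4.** *Let $\Sigma$ be a rule set of width $r$, let $P$ be an instance, and let $k>\ell\geq1$. If $\Sigma$ accepts $P\uplus K_k$ but not $P\uplus K_\ell$, then*
$$u_\Sigma(P\uplus K_\ell)\ \ge\ 2^{\lfloor\sqrt\ell/(2r)\rfloor}.$$

Support arguments usually start from an action of the input's symmetry group on the computed objects (Blass, Gurevich, and Shelah 1999; Anderson and Dawar 2017). Here, each permutation of $K_\ell$ extends to a smallest universal model, but the extension is not unique, and the extensions need not be compatible with each other. We use the Unaffected Stabilizer Theorem of Babai (2016) to find enough compatible extensions. They allow us to stretch a small model over $K_\ell$ into a model over $K_k$.

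To apply the theorem, add input predicates $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$. Let $\kappa(B)$ be the least number of elements on a $\mathit{Next}$-path from $\mathit{First}$ to $\mathit{Last}$. A query *separates cliques from colourable graphs* if, among the instances with finite $\kappa(B)$, it contains those where $E$ has a $\kappa(B)$-clique and excludes those where $E$ is $(\kappa(B)-1)$-colourable.

**Corollary 1.** *If a rule set $\Sigma$ expresses a query that separates cliques from colourable graphs, then $u_\Sigma(B)\ge2^{\Omega(\sqrt{|B|})}$ for an infinite family of instances $B$. Some such query is closed under homomorphisms and lies in P/poly.*

The second claim uses the Lovász number, following an idea of Tardos (1988). The advice serves only to place a threshold away from all values of that number.

## 7 Conclusion & Outlook

We have shown that rewriting and then chasing can be expensive for easy queries, regardless of the rewriting. Avoiding these bounds requires leaving the settings above, for example by using nonmonotonic operations or by not materializing a universal model.

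Two gaps remain. Theorem 2 is only superpolynomial and assumes breadth-first runs, and Theorem 3 assumes functional rules. We do not know whether either holds for arbitrary universal models. Conversely, Corollary 1 covers arbitrary universal models, but we place its homomorphism-closed query only in P/poly rather than in PTime.

## A Proofs

### A.1 Properties of Breadth-First Runs

We first restate the size bound in terms of Skolem terms. Read $\approx$ as an ordinary predicate, and add to $\Sigma$ the reflexivity, symmetry, transitivity, and predicate congruence axioms. Skolemize so that each Skolem term has *all* body variables of its rule as arguments. Each resulting rule has at most $r$ variables.

A *trigger* is a rule with a ground substitution for its body variables. We treat the elements of $B$ as constants. Let $\mathrm{Ch}_0(B)$ consist of $B$ and all facts $a\approx a$ for its elements. Let $\mathrm{Ch}_{i+1}(B)$ add the heads of all triggers whose body lies in $\mathrm{Ch}_i(B)$, and let $\mathrm{Ch}(B)$ be the union. We use three standard properties.

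* $\Sigma$ accepts $B$ if and only if $Q\in\mathrm{Ch}(B)$.
* A homomorphism $B\to B'$, applied to the constants inside terms, maps $\mathrm{Ch}_i(B)$ into $\mathrm{Ch}_i(B')$.
* A Skolem term occurs in $\mathrm{Ch}(B)$ only if the body of the trigger that it names lies in $\mathrm{Ch}(B)$.

**Lemma A.1.** *For each breadth-first run on $B$ and each $N$, there is a homomorphism $e:\mathrm{Ch}_N(B)\to\mathrm{Ch}(B)$ that fixes all constants and whose image has at most $|I_N|+|B|$ terms, each mentioning at most $r^N$ constants.*

*Proof.* We construct homomorphisms $a_i:\mathrm{Ch}_i(B)\to I_i$, reading $\approx$ as identity in $I_i$, and $b_i:I_i\to\mathrm{Ch}(B)$. The values of $b_i$ will have depth at most $i$, and $b_i(a_i(x))\approx x$ will hold in $\mathrm{Ch}(B)$ for each constant $x$. For $i=0$, both maps are the identity.

To obtain $a_{i+1}$, compose $a_i$ with the merges and the retraction of the round. Condition 2 of Definition 1 supplies images for the new Skolem terms and ensures that all new facts are preserved.

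To obtain $b_{i+1}$, follow the steps of the round. We maintain a homomorphism $b$ into $\mathrm{Ch}(B)$ such that $b(\hat y)\approx b_i(y)$ for each $y\in I_i$ with current image $\hat y$.

* A TGD without existential variables requires no change.
* If an EGD merges $y$ and $y'$, then $b(y)\approx b(y')$, so we keep either value.
* Any other step uses the image of a match $\sigma$ in $I_i$. We send its fresh elements to the Skolem terms of the trigger $b_i\circ\sigma$, which have depth at most $i+1$.

In the last two cases, congruence ensures that $b$ remains a homomorphism. After the retraction, we restrict $b$.

Finally, let $e$ fix the constants and equal $b_N\circ a_N$ elsewhere. Since $e(t)\approx b_N(a_N(t))$ for every $t$, the equality axioms make $e$ a homomorphism. ∎

### A.2 Proof of Theorem 1

Fix $\Sigma$, $T$, and the partition, and let $q=rc$. A *stage* is an instance $J\supseteq T$ whose additional elements form a sequence of copies of blocks, subject to two conditions.

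* Each fact arises from a fact of $T$ by choosing, for each block mentioned, either the original block or one copy of it.
* Each copy $x$ has a *label*, which is a set of at most $q$ blocks. In any fact meeting $x$, all original blocks belong to this label, and so do all blocks of which a later copy occurs.

For a set $X$ of blocks, let $J_X$ be the subinstance induced by all copies and by the original blocks in $X$. Then $J_\emptyset$ is a $q$-unravelling. For a term or a fact, $\mathrm{supp}(\cdot)$ is the set of *original* blocks whose elements occur in it.

Let $|S|\le q$. The *doubling* $J'$ of $J$ at $S$ appends a copy $v'$ with label $S$ for each $v\in S$. It adds all facts obtained from facts of $J_S$ by replacing some of the blocks $v\in S$ with $v'$. Both conditions are preserved, so $J'$ is a stage, and $J_X\subseteq J'_X$ for all $X$.

**Lemma A.2.** *For each finite $\mathcal F\subseteq\mathrm{Ch}(J_S)$, there is a map $\rho$ on the arguments of the facts in $\mathcal F$ that fixes constants and satisfies*

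1. $\mathrm{supp}(\rho(t))\subseteq\mathrm{supp}(t)$ *and* $|\mathrm{supp}(\rho(t))|\le c$ *for each argument $t$, and*
2. $\rho(F)\in\mathrm{Ch}(J'_{\mathrm{supp}(\rho(F))})$ *for each* $F\in\mathcal F$.

*Proof.* Choose $N$ with $\mathcal F\subseteq\mathrm{Ch}_N(J_S)$, and let $d=r^N$. Take $m$ fresh copies of each block in $S$. For $z\in[m]^S$, let $\iota_z$ rename each original block $v\in S$ to its $z_v$-th fresh copy. Let $B=\bigcup_z\iota_z(J_S)$, so $|B|=O(m)$. Lemma A.1 gives a homomorphism $e$ on $\mathrm{Ch}_N(B)$ whose image $Y$ has $O(m^c)$ terms, each mentioning at most $d$ constants.

Let $\pi_z:B\to J'_S$ send the $z_v$-th fresh copy of $v$ to $v$, send its other fresh copies to $v'$, and fix everything else. This is a homomorphism. Put $\rho=\pi_z\circ e\circ\iota_z$. Then $\rho$ fixes constants, and $v\in\mathrm{supp}(\rho(t))$ exactly when $e(\iota_z(t))$ mentions the $z_v$-th fresh copy of $v$.

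Choose $z$ uniformly at random. If $v\notin\mathrm{supp}(t)$, then $e(\iota_z(t))$ does not depend on $z_v$, so $v\in\mathrm{supp}(\rho(t))$ has probability at most $d/m$. The probability that some term of $Y$ mentions the chosen copies of $c+1$ distinct blocks is at most
$$|Y|\binom{|S|}{c+1}(d/m)^{c+1}=O(1/m).$$
Neither $d$ nor $\mathcal F$ depends on $m$. Hence, for large $m$, some $z$ satisfies property 1.

For property 2, note that $\rho(F)\in\mathrm{Ch}(J'_S)$, and let $X=\mathrm{supp}(\rho(F))$. Replacing each $v\in S\setminus X$ with $v'$ is a homomorphism $J'_S\to J'_X$ that fixes $\rho(F)$. ∎

Now fix a finite derivation of $Q$ in $\mathrm{Ch}(T)$ that fires each trigger at most once. For each prefix of it, we construct a stage $J$, a map $h$ on the terms derived so far, and sets $s(t)$ of blocks such that
$$\mathrm{supp}(h(t))\subseteq s(t),\qquad |s(t)|\le c,\qquad h(F)\in\mathrm{Ch}(J_{s(F)})\tag{$*$}$$
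for all terms $t$ and facts $F$ of the prefix. Here $s(F)$ is the union of $s(t)$ over the arguments of $F$. Initially $J=T$, the map $h$ is the identity, and $s(a)$ contains just the block of $a$.

Consider the next trigger, with substitution $\sigma$. Let $S$ be the union of $s(\sigma(x))$ over its body variables, so $|S|\le q$. By $(*)$, the body of the trigger with substitution $h\circ\sigma$ lies in $\mathrm{Ch}(J_S)$. Extend $h$ to the new terms using the Skolem terms of that trigger. The new facts then map into $\mathrm{Ch}(J_S)$.

For each earlier fact $F$, fix a derivation of $h(F)$ in $\mathrm{Ch}(J_{s(F)})$. Let $\mathcal T$ contain all subterms of these derivations and of the images of the new facts. Let $J'$ be the doubling at $S$, and apply Lemma A.2 to all facts of $\mathrm{Ch}(J_S)$ with arguments in $\mathcal T$. By reflexivity, this defines $\rho$ on every term of $\mathcal T$ that occurs in $\mathrm{Ch}(J_S)$.

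On the remaining terms of $\mathcal T$, let $\rho$ fix constants and set $\rho(f(\vec t))=f(\rho(\vec t))$. Then $\mathrm{supp}(\rho(t))\subseteq\mathrm{supp}(t)$ holds throughout $\mathcal T$.

We claim that $\rho(G)\in\mathrm{Ch}(J'_X)$ for each fact $G$ of a fixed derivation in $\mathrm{Ch}(J_X)$. We argue by induction on that derivation. Initial facts are fixed by $\rho$. For a derived fact, there are two cases.

* The body of its trigger lies in $\mathrm{Ch}(J_S)$. Then so does $G$. Lemma A.2 applies, and $\mathrm{supp}(\rho(G))\subseteq\mathrm{supp}(G)\subseteq X$ gives the claim.
* Otherwise, the Skolem terms created by the trigger do not occur in $\mathrm{Ch}(J_S)$, so $\rho$ commutes with their function symbols. Thus, the same rule derives $\rho(G)$ from the image of the body, which lies in $\mathrm{Ch}(J'_X)$ by induction.

Replace $J$ with $J'$ and $h$ with $\rho\circ h$. For each new term $t$, let $s(t)$ be the support of its new image. The claim gives $(*)$ for the earlier facts, and Lemma A.2 gives it for the new terms and facts.

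At the end, $s(Q)=\emptyset$, so $Q\in\mathrm{Ch}(J_\emptyset)$. Hence $\Sigma$ accepts the $q$-unravelling $J_\emptyset$. ∎

### A.3 Proof of Theorem 2

Assume that $\Sigma$ expresses $\mathrm{Sim}$, has width $r$, and has polynomial runs of degree $c$. Let $k=rc+2$. Let $T$ have elements $(v,i)\in\mathbb Z_k^2$, blocks $\{v\}\times\mathbb Z_k$, and facts
$$R\big((v,i),(v,i+1)\big),\qquad L\big((v,i),(i,0)\big).$$
The set of all elements is closed. By Theorem 1, some $rc$-unravelling of $T$ has a closed set $U$.

Let $x$ be the first copy that meets $U$, and say that it copies block $v$. By (U1), $R$-facts stay within one copy, so $x\subseteq U$. For each $i\ne v$, the copy of $(v,i)$ in $x$ has an $L$-successor in $U$. That successor lies in a copy of block $i$, which is later than $x$. Thus $x$ shares facts with later copies of $k-1>rc$ blocks, contradicting (U2). ∎

### A.4 Proofs of Proposition 1 and Theorem 3

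For Proposition 1, take any universal model. Restrict it to the elements generated from $\eta(B)$ by the partial functions $F$ of Definition 3. The restriction contains the witnesses for all its matches, so it is a model, and it is universal. A homomorphism out of it is determined on $\eta(B)$ and thus everywhere. Hence every universal model contains an initial model. All initial models are isomorphic, which gives the claim about size. ∎

The two cases of Theorem 3 exclude each other, since a Datalog program is functional and invents no elements. Assume that case 1 fails, and let $\Sigma$ be as in case 2. We use two known results.

**Linear equations** (Barto and Kozik 2014, in the formulation of Barto, Opršal, and Pinsker 2018). *If $\mathrm{coCSP}(\mathbf A)$ is not in Datalog, then there is a prime $p$ such that $\mathbf A$ pp-constructs every structure $\mathbf L$ on $\mathbb Z_p$ whose finitely many relations are given by linear equations.* That is, $\mathbf L$ is homomorphically equivalent to a structure on $d$-tuples of $\mathbf A$, for some $d$, whose relations are defined by primitive positive formulas $\psi_R$.

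**Cosystolic expanders** (Kaufman and Mass 2021, Corollary 1.9; see also Dikstein and Dinur 2024). *There are $\Delta$ and $\beta>0$, and two-dimensional simplicial complexes of vertex degree at most $\Delta$ with an arbitrarily large number $N$ of vertices, that satisfy the following for every abelian coefficient group.*

* **(E1)** *Each set $W$ of at most $N/2$ vertices has at least $\beta|W|$ outgoing edges.*
* **(E2)** *A 1-cochain whose coboundary is nonzero on at most $w$ triangles differs from some cocycle on at most $w/\beta$ edges.*
* **(E3)** *A 1-cocycle that is not a coboundary is nonzero on at least $\beta N$ edges.*

Here a 1-cochain assigns group elements to oriented edges. It is a cocycle if it sums to zero around every triangle, and a coboundary if it sums to zero along every cycle. The sources use weighted counts, which agree with ours up to constant factors because degrees are bounded.

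**The instances.** Let $\mathbf L$ have a relation for each equation with at most $\Delta$ variables and coefficients $\pm1$. For an instance $D$ over this schema, construct $\mathrm{gad}(D)$ as follows. Take $d$ elements for each element of $D$, add a copy of the atoms of $\psi_R$ with fresh quantified variables for each fact, and merge elements as the equality atoms require.

The size of $\mathrm{gad}(D)$ is linear in the number of elements and facts of $D$. Moreover, $\mathrm{gad}(D)$ maps to $\mathbf A$ exactly when $D$ is satisfiable. Let $\mathcal M(D)$ be the initial model of $\Sigma\cup\mathrm{gad}(D)$. Each homomorphism $h:D\to D'$ induces a homomorphism $\mathcal M(h):\mathcal M(D)\to\mathcal M(D')$. By initiality, $\mathcal M$ preserves identities and composition.

Fix a complex with $N$ large, orient it, and let $\partial$ be its boundary operator over $\mathbb Z_p$. Fix a vertex $v_0$. The system $T$ has a variable $x_e$ for each edge $e$. For each vertex $v$, it has the equation $(\partial x)(v)=1$ if $v=v_0$, and $(\partial x)(v)=0$ otherwise. Summing the equations shows that $T$ is unsatisfiable.

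The instance $D$ has elements $(e,a)$ with $a\in\mathbb Z_p$. For each equation $R_v(x_{e_1},\dots,x_{e_j})$ of $T$ and each solution $\vec a$ of that equation, it has the fact $R_v((e_1,a_1),\dots,(e_j,a_j))$. The assignment $(e,a)\mapsto a$ satisfies $D$, so $Q$ is false in $M=\mathcal M(D)$.

Let $\Gamma$ be the span of the boundaries $\partial f$ of all triangles $f$. Each $\gamma\in\Gamma$ acts on $D$ by $(e,a)\mapsto(e,a+\gamma_e)$, and thus it acts on $M$. An edge set $X$ *supports* $y\in M$ if every $\gamma\in\Gamma$ that vanishes on $X$ fixes $y$.

**Lemma A.3.** *If $w$ triangle boundaries move $y\in M$, then $|\mathcal M(D^+)|\ge2^{w/(3\Delta)}$ for some instance $D^+$ with $O(N)$ elements and facts.*

*Proof.* Among these triangles, greedily choose edge-disjoint $f_1,\dots,f_j$ with $j\ge w/(3\Delta)$. For $z\in\{0,1\}^j$, let $\iota_z$ rename $(e,a)$ to $(e,a,z_i)$ if $e$ lies in $f_i$, and let it fix all other elements. Put $D^+=\bigcup_z\iota_z(D)$. Each element of $D$ has at most two images, and each fact has at most $2^\Delta$.

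Let $\pi_i$ send $(e,a,1)$ with $e$ in $f_i$ to $(e,a+(\partial f_i)_e)$, and let it just erase the tag of any other element. Then $\pi_i\circ\iota_z$ is the action of $z_i\,\partial f_i$. In particular, $\pi_i$ is a homomorphism $D^+\to D$. Hence $\mathcal M(\pi_i)$ maps $\mathcal M(\iota_z)(y)$ to $y$ exactly when $z_i=0$. The $2^j$ elements $\mathcal M(\iota_z)(y)$ are therefore distinct. ∎

**Lemma A.4.** *If at most $w$ triangle boundaries move $y\in M$, then $y$ has a support of at most $w/\beta$ edges.*

*Proof.* Let $\Gamma_y$ be the span of the triangle boundaries that fix $y$. As coefficient group, take the space of all 1-chains modulo $\Gamma_y$, and let $\alpha(e)=e+\Gamma_y$. The coboundary of $\alpha$ at $f$ is $\partial f+\Gamma_y$, which is nonzero for at most $w$ triangles. By (E2), $\alpha$ agrees with a cocycle $\alpha'$ outside a set $X$ of at most $w/\beta$ edges. If $\gamma\in\Gamma$ vanishes on $X$, then
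$$\gamma+\Gamma_y=\sum_e\gamma_e\,\alpha(e)=\sum_e\gamma_e\,\alpha'(e)=0,$$
so $\gamma$ fixes $y$. ∎

**Local solutions.** Call an edge set $X$ *small* if $|X|\le\beta N/3$. By (E1), deleting a small $X$ leaves a connected component $C_X$ with more than $N/2$ vertices. Let $H(X)$ consist of the restrictions to $X$ of the assignments that satisfy the equations of $T$ at all vertices outside $C_X$.

**Lemma A.5.** *For small $X$, the set $H(X)$ is a single orbit of $\Gamma$, acting by addition. For small $X\subseteq X'$, restriction maps $H(X')$ onto $H(X)$.*

*Proof.* A path from a vertex of $C_X$ to $v_0$ gives a member of $H(X)$, and $H(X)$ is clearly invariant under $\Gamma$.

Let $x$ and $x'$ satisfy all equations outside $C_X$. Then $\partial(x-x')$ vanishes outside $C_X$ and sums to zero. By subtracting a chain inside that component, we obtain a cycle $z$ that agrees with $x-x'$ on $X$.

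Assume that no member of $\Gamma$ agrees with $z$ on $X$. Then some $\mathbb Z_p$-linear form on the coordinates in $X$ vanishes on $\Gamma$ but not on $z$. It is a cocycle and not a coboundary, which contradicts (E3). This proves the first claim.

Since $C_{X'}\subseteq C_X$, restriction maps $H(X')$ into $H(X)$. It is onto by the first claim. ∎

Let $r'$ be the maximum of $r$ and the numbers of variables in the formulas $\psi_R$. Let $t=\lfloor\beta N/(3r')\rfloor$, and assume that $N$ is large enough for $t\ge\Delta$.

**Lemma A.6.** *Some element of $M$ has no support of at most $t$ edges.*

*Proof.* Assume otherwise. Consider all maps $\xi:H(X)\to M$ with $|X|\le t$ that commute with the action of $\Gamma$. A tuple $\vec\xi$ of at most $r'$ such maps can be evaluated, by restriction, at any $x\in H(Z)$, where $Z$ is small and contains their edge sets. By Lemma A.5, all resulting tuples $\vec\xi(x)$ lie in one $\Gamma$-orbit, so they satisfy the same formulas in $M$.

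Identify two maps if their evaluations coincide, and let a relation hold for $\vec\xi$ if it holds for $\vec\xi(x)$. Since $r'\ge3$ and $r'$ exceeds all arities, this defines a structure $M'$. For each first-order formula $\theta$ with at most $r'$ variables, we claim that
$$M'\models\theta(\vec\xi)\iff M\models\theta(\vec\xi(x)).$$

The only nontrivial step of the induction is to transfer an existential witness $y\in M$ to $M'$. Let $Z$ be the union of the at most $r'-1$ edge sets of $\vec\xi$, let $x\in H(Z)$, and let $X$ be a support of $y$ with $|X|\le t$. Extend $x$ to $x'\in H(Z\cup X)$, and define $\xi((x'+\gamma)|_X)=\gamma y$ for $\gamma\in\Gamma$. This is well defined because $X$ supports $y$. It evaluates to $y$ at $x'$, so it is the required witness.

Consequently, $M'\models\Sigma$ and $Q$ is false in $M'$.

For each edge $e$, let $\vec\xi_e$ send $x\in H(\{e\})$ to the $d$-tuple of $M$ that represents $(e,x_e)$. Let $Z$ be the set of edges at a vertex $v$. Then $v\notin C_Z$, so each $x\in H(Z)$ satisfies the equation at $v$ and yields a fact of $D$. By the claim, the tuples $\vec\xi_e$ for $e\in Z$ satisfy $\psi_{R_v}$ in $M'$.

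Hence $\mathrm{gad}(T)$ maps to $M'$, and $\Sigma$ does not accept $\mathrm{gad}(T)$. This contradicts the unsatisfiability of $T$. ∎

By Lemmas A.4 and A.6, some element of $M$ is moved by more than $\beta t$ triangle boundaries. By Lemma A.3 and Proposition 1, the instance $B=\mathrm{gad}(D^+)$ has $O(N)$ elements and facts and satisfies $u_\Sigma(B)\ge2^{\beta t/(3\Delta)}$. Since $t=\Omega(N/r)$ and all implied constants depend only on $\mathbf A$, Theorem 3 follows. ∎

### A.5 Proof of Theorem 4

Let $t=\lfloor\sqrt\ell/(2r)\rfloor$ and $q=rt$. The case $t=0$ is trivial, so let $t\geq1$. Then $\ell\ge36$ and $q^2+q+2\le\ell/2$. Let $(M,\eta)$ be a smallest universal model of $\Sigma\cup(P\uplus K_\ell)$, and assume that $|M|<2^t$. Predicate $Q$ is false in $M$.

If $\eta$ merged two elements of $K_\ell$, then $M$ would contain an $E$-loop, and $P\uplus K_k$ would map to $M$. This is impossible. We can thus identify the elements of $K_\ell$ with a set $\Omega\subseteq M$, whose members we call *points*.

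Let $\pi$ be a permutation of $\Omega$, extended by the identity on $P$. By universality, some endomorphism $g$ of $M$ satisfies $g\eta=\eta\pi$. Some power of $g$ is idempotent and fixes the image of $\eta$. Its image is a retract of $M$ and hence a universal model. By minimality, this power is the identity, so $g$ is an automorphism.

Let $G$ be the group of all such automorphisms with $\pi$ even. It maps onto $\mathrm{Alt}(\Omega)$. We use two known results.

**Subgroups of small index** (Dixon and Mortimer 1996, Theorem 5.2A). *Let $\ell\ge36$ and $1\le t\le\ell/4$. For each subgroup $H\le\mathrm{Alt}(\Omega)$ of index below $\binom\ell t$, there is a unique set $Z$ with $|Z|<t$ such that $H$ contains $\mathrm{Alt}(\Omega\setminus Z)$ and stabilizes $Z$ setwise.*

**Unaffected stabilizers** (Babai 2016, Theorem 1.3.1(a)). *Let a permutation group of degree $n$ map onto $\mathrm{Alt}(m)$, where $m>\max\{8,2+\log_2n\}$. Call an element unaffected if its stabilizer still maps onto $\mathrm{Alt}(m)$. Then the pointwise stabilizer of all unaffected elements maps onto $\mathrm{Alt}(m)$.*

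For $y\in M$, the image of the stabilizer $G_y$ has index at most $|M|<2^t\le\binom\ell t$. Let $\mathrm{supp}(y)$ be the set given by the first result, and let $M[Z]=\{y\mid\mathrm{supp}(y)\subseteq Z\}$. Then $g(M[Z])=M[g(Z)]$ for each $g\in G$. A point $a$ has support $\{a\}$, and the elements of $\eta(P)$ have empty support.

Now let $|Z|\le\ell/2$, and apply the second result to the pointwise stabilizer of $Z$ in $G$. All elements of $M[Z]$ are unaffected, and $\ell/2>\max\{8,2+t\}$. We obtain the following property.

> **(†)** If $|Z|\le\ell/2$, then each even permutation of $\Omega\setminus Z$ is induced by a member of $G$ that fixes $M[Z]$ pointwise.

We next glue compatible automorphisms, at the cost of some spare points. The use of spare points is inspired by higher amalgamation in stability theory (see Hrushovski 2012). We write $X-x$ for $X\setminus\{x\}$.

**Lemma A.7.** *Let $X,A\subseteq\Omega$ be disjoint with $|X|+|A|\le\ell/2$, and let $Y\subseteq X$ with $|Y|\le|A|$. Let $g_0$ and $g_x$, for $x\in Y$, be members of $G$ such that*

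* *$g_x$ agrees with $g_0$ on the points in $(X-x)\cup A$, and*
* *$g_x$ agrees with $g_{x'}$ on $M[(X-x-x')\cup A]$ whenever $x\ne x'$.*

*Then there are $A'\subseteq A$ with $|A'|=|A|-|Y|$ and $g\in G$ such that $g$ agrees with $g_0$ on $X\cup A'$ and with each $g_x$ on $M[(X-x)\cup A']$.*

*Proof.* Start with $g=g_0$ and process the members of $Y$ in turn, removing one point from $A$ each time. Let $x$ be the next member, pick $b\in A$, and put $A'=A-b$.

The automorphism $e=g^{-1}g_x$ fixes the points in $(X-x)\cup A$. It also fixes $M[(X-x-x')\cup A]$ pointwise for each $x'$ already processed. By (†), some $h\in G$ fixes $M[(X-x)\cup A']$ pointwise and maps $x$ to $b$. Let $e'=h^{-1}eh$.

On $M[(X-x)\cup A']$, we have $e'=e$. For a processed $x'$, the map $h$ sends $M[(X-x')\cup A']$ onto $M[(X-x-x')\cup A]$, so $e'$ fixes the former set pointwise. Finally, $e'$ fixes all points in $X\cup A'$, because $e$ fixes $b$. Replacing $g$ with $ge'$ and $A$ with $A'$ completes the step. ∎

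Identify $[q+2]$ with a subset of $\Omega$, and write $M_j=M[\{1,\dots,j\}]$. For $x\in[q]$, let $\delta_x:[q+1]\to[q+2]$ be the increasing map that omits $x$.

**Lemma A.8.** *There are $d_1,\dots,d_q\in G$ such that $d_x$ extends $\delta_x$, and $d_yd_x=d_xd_{y-1}$ holds on $M_q$ for all $x<y$.*

*Proof.* Start with a set $A$ of $q^2$ points outside $[q+2]$. We construct the $d_y$ in increasing order while shrinking $A$. The maps constructed so far will fix $A$ pointwise and satisfy their identities on $M[[q]\cup A]$.

To construct $d_y$, let $X=[q+1]$, and let $g_0\in G$ extend $\delta_y$ and fix $A$ pointwise. For $x<y$, put $g_x=d_xd_{y-1}d_x^{-1}$. Since $\delta_y\delta_x=\delta_x\delta_{y-1}$ on $[q]$, the map $g_x$ agrees with $g_0$ on $(X-x)\cup A$.

Let $x<x'<y$. The set $M[(X-x-x')\cup A]$ is the image of $M[[q-1]\cup A]$ under $d_{x'}d_x$, which equals $d_xd_{x'-1}$ there. On $M[[q-1]\cup A]$, the identities already established give
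$$g_xd_xd_{x'-1}=d_xd_{y-1}d_{x'-1}=d_xd_{x'-1}d_{y-2}=d_{x'}d_xd_{y-2}=d_{x'}d_{y-1}d_x=g_{x'}d_{x'}d_x.$$
Thus $g_x$ and $g_{x'}$ agree as Lemma A.7 requires, and we let $d_y$ be the glued map. It agrees with $g_x$ on $d_x(M[[q]\cup A'])$, which is the desired identity. Each of the $q$ steps uses fewer than $q$ points of $A$. ∎

Every increasing map $f:[i]\to[j]$ with $j\le q$ is a composition of maps $\delta_x:[n-1]\to[n]$. The identities $\delta_y\delta_x=\delta_x\delta_{y-1}$ transform any such composition into the unique one that omits the missing values in increasing order. By Lemma A.8, replacing each $\delta_x$ with $d_x$ therefore gives a well-defined map $f_*:M_i\to M_j$, and $(ff')_*=f_*f'_*$. Each $f_*$ is the restriction of a member of $G$ that extends $f$.

**Stretching the model.** Let $M'$ consist of the pairs $(Y,y)$ with $Y\subseteq[k]$, $y\in M$, and $\mathrm{supp}(y)=[\,|Y|\,]$. For $X\subseteq[k]$ with $|X|\le q$ and for $Y\subseteq X$, put $c_X(Y,y)=f_*(y)$, where $f$ lists the positions of $Y$ within $X$.

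The map $c_X$ is a bijection from the pairs with $Y\subseteq X$ onto $M_{|X|}$. For $X\subseteq X'$, the maps $c_X$ and $c_{X'}$ differ on these pairs by a member of $G$. We can therefore let a relation hold for a tuple $\vec w$ of $M'$ if it holds for $c_X(\vec w)$, where the choice of $X$ does not matter. For each first-order formula $\theta$ with at most $r$ variables, we claim that
$$M'\models\theta(\vec w)\iff M\models\theta(c_X(\vec w)).$$

Again, the only nontrivial step is to transfer an existential witness from $M$. Let $X$ be the union of the at most $r-1$ sets in $\vec w$. Choose $X'\supseteq X$ with $t$ more elements, so $|X'|\le q$, and let $Z$ be the set of positions of $X$ within $X'$. Then $c_{X'}(\vec w)$ lies in $M[Z]$.

Let $y$ be a witness for this tuple. By (†), some $g\in G$ fixes $M[Z]$ pointwise and moves $\mathrm{supp}(y)\setminus Z$ into $[\,|X'|\,]\setminus Z$. Then $g(y)$ is a witness in $M_{|X'|}$, and its preimage under $c_{X'}$ is a witness in $M'$.

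Consequently, $M'\models\Sigma$ and $Q$ is false in $M'$. Map each $a\in P$ to $(\emptyset,\eta(a))$, and each $v\in[k]$ to $(\{v\},1)$. For $v\ne v'$, the map $c_{\{v,v'\}}$ sends their images to the points $1$ and $2$, which are $E$-related. We thus have a homomorphism $P\uplus K_k\to M'$, although $\Sigma$ accepts $P\uplus K_k$. This contradiction shows that $|M|\ge2^t$. ∎

### A.6 Proof of Corollary 1

For the first claim, let $P$ be a $\mathit{Next}$-path of $k$ elements from $\mathit{First}$ to $\mathit{Last}$, and apply Theorem 4 with $\ell=k-1$. The instance $P\uplus K_{k-1}$ has $2k-1$ elements.

For the second claim, view $E$ as an undirected graph. Let $\vartheta(B)$ be the Lovász number of its complement, and let $\vartheta(B)=\infty$ if $E$ has a loop. This number does not decrease along homomorphisms, and it lies between the clique number and the chromatic number (Karger, Motwani, and Sudan 1998). It can be approximated to $b$ bits in time polynomial in $|B|$ and $b$ (Grötschel, Lovász, and Schrijver 1981).

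The value $\kappa$ does not increase along homomorphisms. Hence, for each $\tau\in(0,1)$, the query
$$\kappa(B)<\infty\quad\text{and}\quad\vartheta(B)+\tau>\kappa(B)$$
is closed under homomorphisms and separates cliques from colourable graphs.

There are at most $2^{n^2}$ graphs on $n$ vertices. Call $\tau$ *bad* if, for some $n$ and some loop-free $n$-vertex graph, $\vartheta+\tau$ is within $2^{-n^2-n-2}$ of an integer. The bad values have measure at most $\sum_{n\ge1}2^{-n-1}=1/2$, so we can fix a $\tau$ that is not bad. Given its first $n^2+n+4$ bits as advice, we decide the query on $n$-element instances in polynomial time by approximating $\vartheta(B)$ to the same precision. ∎
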